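# Ramsey multiplicity and Turán density of random graphs converge at the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a strictly 2-balanced graph containing a cycle, for instance a clique, and let $p=Cn^{-1/m_2(H)}$. The copies of $H$ form a sparse hypergraph on the edges of $G(n,p)$. We prove that for every coloring problem on this hypergraph with fixed symmetric costs, the optimum per edge converges. Consequently the threshold in the random Turán theorem, and the threshold for forcing a given positive proportion of monochromatic copies of $H$, are constant multiples of $n^{-1/m_2(H)}$. The corresponding question for a single monochromatic copy is not settled here.

## 1 Introduction

Ayre, Coja-Oghlan and Greenhill [2] located the $q$-colorability threshold of the random $k$-uniform hypergraph up to an additive $\ln 2+o_q(1)$. Their analysis uses two features of that model: the edges are essentially independent, and balanced colorings minimize the number of monochromatic $k$-sets. Ramsey theory supplies random hypergraphs with neither feature. Given a graph $H$ with $k$ edges, take the edges of $G(n,p)$ as vertices and the copies of $H$ as hyperedges. The hyperedges are now determined by the vertices, and a coloring can exploit the geometry of $K_n$. For example, a bipartite color class contains no triangle.

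Throughout, $H$ contains a cycle and is *strictly 2-balanced*. This means that every proper subgraph $F$ with at least three vertices satisfies
$$\frac{e(F)-1}{v(F)-2}<m_2:=\frac{k-1}{v(H)-2}.$$
All cycles and all cliques on at least three vertices qualify. At $p=Cn^{-1/m_2}$ the hypergraph of copies has bounded average degree. On this scale $G(n,p)$ inherits the theorems of Ramsey [22] and Turán [11, 23].

Those results concern very small and very large $C$. They allow the behavior at a fixed $C$ to oscillate with $n$, and so do the known sharpness theorems [12, 13]. We rule out oscillation of the optimum for a general class of coloring problems.

Fix $q\ge2$, a function $g:[q]\to[0,1]$ and a symmetric function $f:[q]^k\to[0,1]$. Let
$$\operatorname{opt}(G)=\min_{\sigma:E(G)\to[q]}\Big[\sum_{x\in E(G)}g(\sigma_x)+\sum_{\text{copies }e\text{ of }H}f\big((\sigma_x)_{x\in e}\big)\Big].$$

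**Theorem 1.1.** *Let $H$ be strictly 2-balanced and contain a cycle. For all $q,f,g$ as above and every $C>0$ there is a number $\gamma(C)$ such that, for $p=Cn^{-1/m_2}$,*
$$\frac{\operatorname{opt}(G(n,p))}{p\binom n2}\to\gamma(C)\qquad\text{in probability.}$$

Let $M_q(H)>0$ be the limit of the least proportion of monochromatic copies of $H$ in a $q$-coloring of $E(K_n)$.

**Corollary 1.2.** *For such $H$, every $q\geq 2$ and every $0\le t<M_q(H)$ there is $C_t\in(0,\infty)$ such that the following holds for $p=Cn^{-1/m_2}$.*

1. *If $C>C_t$, then for some $t'>t$, w.h.p. every $q$-coloring of the edges of $G(n,p)$ makes at least a proportion $t'$ of the copies of $H$ monochromatic.*
2. *If $C<C_t$, then w.h.p. some coloring has proportion at most $t$ when $t>0$, and proportion $o(1)$ when $t=0$.*

**Corollary 1.3.** *For such $H$ and every $\alpha\in\big(1-\frac1{\chi(H)-1},1\big)$ there is $C'_\alpha\in(0,\infty)$ with the following property. The probability that $G(n,Cn^{-1/m_2})$ has an $H$-free subgraph with a proportion at least $\alpha$ of its edges tends to $1$ if $C<C'_\alpha$ and to $0$ if $C>C'_\alpha$.*

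For $t=0$, Corollary 1.2 says that below $C_0$ one can destroy the Ramsey property by deleting a vanishing proportion of the edges. We do not prove that no deletions are needed. Thus the convergence of the Ramsey threshold itself, asked for triangles in [13] and [10, Problem 2.4], is obtained only in this robust form.

The usual proofs of convergence need the constraints to be convex in a suitable sense, and the triangle density is not convex. Instead we convert an optimal coloring of one random graph into a coloring of a much larger one. The conversion alters the distribution of the graph, and we show that it does so by only a small amount of relative entropy.

**Notation.** We fix $H,q,f,g,C$ and put
$$N=p\binom n2,\qquad c=\frac{2C^{k-1}}{|\operatorname{Aut}H|},\qquad d=kc.$$
W.h.p. $G(n,p)$ has $(1+o(1))N$ edges and $(c+o(1))N$ copies of $H$. Since $m_2>1$, we have $N\ge n^{1+\Omega(1)}$. Constants in $O(\cdot)$ may depend on all fixed parameters, those in $O_*(\cdot)$ only on $H,q,C$.

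The edges of $K_n$ are called *sites*. Functions on sites are viewed as symmetric functions on $[n]^2$, and $\mathbf E_x$ is the average over $[n]^2$. The cut norm is $\|V\|_\square=\max_R|\mathbf E_x\mathbf 1_R(x)V(x)|$, where $R$ ranges over *rectangles* $S\times S'$. For vector-valued $V$ we also maximize over coordinates.

We write $\mathcal P(\mathcal Y)$ for the probability vectors on $\mathcal Y$ and $\operatorname{Po}(\alpha)$ for the Poisson process of intensity $\alpha$. The symbols $\mathcal L$, $\operatorname{Ent}$, $I$, $\operatorname{KL}$ denote law, entropy, mutual information and relative entropy.

## 2 Related work

Rödl and Ruciński [22] found the order of the Ramsey threshold. In particular, for small $C$ w.h.p. there is a coloring with no monochromatic $H$. Conlon and Gowers [11] and Schacht [23] found the order of the Turán threshold. The Ramsey threshold is sharp for triangles and two colors [13], and for a class including all cliques and cycles with any number of colors [12]. Both papers ask whether the constant converges. Sharpness of the multiplicity thresholds with $t>0$ was recently shown in [9]; Corollary 1.2 adds that their constants converge. On the same scale, variational formulas for lower tails and for the probability of being $H$-free appear in [15, 16].

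For random hypergraphs with independent edges, Bayati, Gamarnik and Tetali [5] proved convergence of such optima by interpolation, under a convexity hypothesis. For non-convex Gaussian spin glasses there are one-sided bounds [4, 20] and, for centered Ising spins, a formula [6]. In random $K$-SAT one can also pass from few violated clauses to none, by arguments of Carenini and OpenAI presented in [21]. Those arguments use the independence of the clauses.

Several of our tools are borrowed:

- Lemma 4.2 follows the transference method of [11].
- Revealing a few random coordinates to stabilize a posterior distribution comes from [8, 19].
- The recursion (5.1) is that of Mézard and Parisi [18].
- Trading constraints for external fields is modeled on [20], and choosing the fields self-consistently is modeled on adaptive interpolation [3].
- Planting a coloring and then comparing with the unplanted model is in the spirit of [1, 2].

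## 3 Outline

**Profiles.** Let $\mathcal Y$ be a finite set. The *profile* of a labeling $\chi:U\to\mathcal Y$ of a set of sites is $[\chi]_a(x)=p^{-1}\mathbf 1\{x\in U,\chi_x=a\}$. A *kernel* is a symmetric map $W:[n]^2\to\mathcal P(\mathcal Y)$. For symmetric $\Phi:\mathcal Y^k\to[0,1]$ and $a\in\mathcal Y^{k-1}$ define
$$t_\Phi(W)=c\,\mathbf E\sum_{b\in\mathcal Y^k}\Phi(b)\prod_{i=1}^{k}W_{b_i}(\phi(e_i)),\qquad 
\lambda_W(x;a)=d\,\mathbf E\Big[\prod_{i=1}^{k-1}W_{a_i}(\phi(e_i))\,\Big|\,\phi(e_k)=x\Big].$$
Here $\phi:V(H)\to[n]$ is a uniformly random map, and $e_1,\dots,e_k$ are the edges of $H$ in random order and orientation. The same formulas apply to any symmetric $W$ with entries in $[0,1]$.

Write $\langle V,h\rangle_\Phi=\mathbf E_x\sum_{b,a}V_b(x)h(x;a)\Phi(b,a)$. Differentiation gives
$$t_\Phi(W)-t_\Phi(W')=\int_0^1\langle W-W',\lambda_{uW+(1-u)W'}\rangle_\Phi\,du.\tag{3.1}$$
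We use two standard facts.

**(K1)** *Weak regularity* [7, 14]. If $\|p^{-1}\mathbf 1_U-1\|_\square=o(1)$, every $\chi:U\to\mathcal Y$ has a *model*, meaning a kernel $W$ with $\|[\chi]-W\|_\square=o(1)$, uniformly in $\chi$. Also, any fixed number of kernels are within cut distance $o_\ell(1)$ of step kernels on a common equipartition of $[n]$ into $\ell$ parts.

**(K2)** *Dense counting.* Both $|t_\Phi(W)-t_\Phi(W')|$ and $\mathbf E_x\|\lambda_W(x)-\lambda_{W'}(x)\|_2^2$ are $O(\|W-W'\|_\square)$. For the second, expand the square into densities of simple graphs. Moreover, each coordinate of $\lambda_W/d$ is an average of indicators of rectangles. Hence $\langle V,\lambda_W\rangle_\Phi=O(\|V\|_\square)$ for every $V$.

**Pools.** The first step makes the hyperedges conditionally independent. A *pool* $\Lambda$ consists of a set $U$ of sites and a family of $k$-subsets $e\subset U$, called *constraints*, with weights $\Lambda_e>0$. Let $\operatorname{opt}(\Lambda)$ be the expected minimum cost of a coloring of $U$ when each constraint is present $\operatorname{Po}(\Lambda_e)$ times. The pool is $(\mathcal Y,\delta)$-*regular* if:

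- **R1.** $\|p^{-1}\mathbf 1_U-1\|_\square=o(1)$.
- **R2.** All weights are at most $\delta$, and any two constraints share at most one site.
- **R3.** For all $\chi:U\to\mathcal Y$, all kernels $W$ and all symmetric $\Phi:\mathcal Y^k\to[0,1]$,
$$\Big|N^{-1}\sum_e\Lambda_e\Phi(\chi|_e)-t_\Phi(W)\Big|\le\delta+O(\|[\chi]-W\|_\square).$$

Let $d_v=\sum_{e\ni v}\Lambda_e$. Apply R3 to the indicator of $\{v:d_v>d\}$, with $\Phi$ the proportion of ones. This gives
$$\sum_v(d_v-d)_+\le2k\delta N.\tag{3.2}$$

**Proposition 3.1.** *For every $\mathcal Y$ and $\delta>0$ there is a random pool $\Lambda_n$ that is w.h.p. $(\mathcal Y,\delta)$-regular and satisfies $|\mathbf E\operatorname{opt}(\Lambda_n)-\mathbf E\operatorname{opt}(G(n,p))|\le\delta N$ for large $n$. Its law is invariant under permutations of $[n]$. For some constant $K$, its sites and constraints are edges and copies of $H$ in $G(n,Kp)$. They are selected using independent marks on the edges, by a rule of bounded radius in the hypergraph of copies.*

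**Stubs.** The second step cuts the constraints into pieces that each involve only one site. We will choose finite sets
$$\mathcal M_L=[q],\qquad \mathcal M_s\subset\mathcal P(\mathcal M_{s+1})\quad(0\le s<L).$$
A *path* is an element $(y^0,\dots,y^L)$ of $\prod_s\mathcal M_s$. A *stub* is a site $v$ together with $k-1$ paths, which stand in for the other sites of a constraint. Its cost is $f$ evaluated at $\sigma_v$ and the last entries of the paths.

A measure $h(v;\cdot)$ on $\mathcal M_0^{k-1}$ defines an intensity on stubs at $v$: start the paths according to $h(v;\cdot)$, and continue them independently by drawing $y^{s+1}$ from $y^s$. Constraints and stubs are called *items*. The *level-$s$ view* $x^s$ of an item $x$ omits all path entries above level $s$. A constraint is its own view.

A *state* is a random coloring $\sigma$ of $U$ together with random multisets of items $\xi=(\xi_1,\dots,\xi_J)$, called *batches*. Batch $j$ has a *reference intensity* $\alpha_j$. This is always either $\Lambda/J$ or a stub intensity of mass at most $(d+1)/J$ at each site.

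The pool and the reference intensities are determined by a discrete *public variable* $\mathcal O$. All laws and informations are tacitly conditioned on $\mathcal O$. Put
$$\mathcal D(\xi\mid X)=\mathbf E\operatorname{KL}\big(\mathcal L(\xi\mid X)\,\|\,\operatorname{Po}(\alpha)\big),$$
and likewise for views and subfamilies of batches. This quantity obeys the chain rule over batches, and
$$\mathcal D(\xi\mid X,X')=\mathcal D(\xi\mid X)+I(\xi;X'\mid X).\tag{3.3}$$
For small $\beta>0$ the *potential* of a state is
$$\Psi(\sigma,\xi)=\frac1L\sum_{s=1}^{L-1}\mathcal D(\xi^s)+\beta^2\,\mathcal D(\xi\mid\sigma)+\beta\,\mathbf E\operatorname{cost}(\sigma,\xi),$$
where the cost includes $\sum_vg(\sigma_v)$.

**Proposition 3.2.** *For every small $\beta>0$ there are $L$, $(\mathcal M_s)$, $J$, a number $0<\delta\le\beta^2$ and a symmetric $\Phi:\mathcal M_0^k\to[0,\beta]$ with the following property. Let $(\sigma,\xi)$ be a state on an $(\mathcal M_0,\delta)$-regular pool with $\Psi(\sigma,\xi)\le N$, and let $\alpha'_1,\dots,\alpha'_J$ be new reference intensities. The procedure of Section 5.2 produces labelings $m_j^0:U\to\mathcal M_0$ and batches $\xi'_j$ such that*
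$$\Psi(\sigma,\xi')\le\Psi(\sigma,\xi)+\sum_{j=1}^J\mathbf E\Big[\int\Phi\,d\alpha_j'-\int\Phi\,d\alpha_j\Big]+O_*(\beta^2N).$$
*In the $j$th term, $\Phi$ is evaluated at the labels $m_j^0$ of the sites of an item and at the first entries of its paths.*

**The comparison.** We apply Proposition 3.2 twice. On $[n]$ we exchange constraints for stubs. The sites then no longer interact, so their colors and stubs can be copied onto a pool on $[n']$. There we exchange the stubs for constraints.

By (3.1), the two sums cancel if the stub intensities are computed from the profiles of $m_j^0$ in both runs. These profiles in turn depend on the stub intensities. A fixed point theorem resolves the circularity.

**Proposition 3.3.** *With the parameters of Proposition 3.2, let $\Lambda$ be a regular pool on $[n]$. If $n$ is large and $n'$ is large in terms of $n$, then*
$$\mathbf E\operatorname{opt}(\Lambda_{n'})/N'\le\operatorname{opt}(\Lambda)/N+O_*(\beta),$$
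*where $N'$ is the value of $N$ for $n'$.*

*Proof of Theorem 1.1.* Let $\gamma_n=\mathbf E\operatorname{opt}(G(n,p))/N$. For large $n$, Proposition 3.1 yields a regular pool with $\operatorname{opt}(\Lambda)/N\le\gamma_n+2\delta$. Propositions 3.1 and 3.3 give $\limsup\gamma_{n'}\le\liminf\gamma_n+O_*(\beta)$. Hence $\gamma_n$ converges.

Adding a site changes the optimum by at most one plus the number of copies through it. Lemma 4.1 and the Efron–Stein inequality therefore bound the variance by $O(N)$. ∎

*Proof of Corollaries 1.2 and 1.3.* For Corollary 1.2 let $g=0$ and let $f$ indicate a monochromatic copy. The limiting proportion is $u(C)=\gamma(C)/c$.

For Corollary 1.3 use the colors "kept" and "deleted", and charge $1$ for each deleted edge and each wholly kept copy. The optimum is the least size of a set of edges meeting all copies. Here put $u(C)=\gamma(C)$.

We claim that $u$ is nondecreasing, and strictly increasing where it is positive. Take an optimal solution and retain each edge with probability $s<1$. This preserves the proportion of monochromatic copies, or of deleted edges. Suppose $u(C)>0$. By Lemma 4.1, half of these copies or edges meet boundedly many other copies. Each of them survives and becomes isolated with probability bounded away from zero, and can then be repaired. Thus $u(sC)<u(C)$.

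It remains to examine the two extremes. As $C\to0$, the Ramsey proportion is eventually zero by [22], while in the Turán case $u\le c\to0$. For large $C$, apply R3 with $\mathcal Y=[q]$, a Chernoff bound and a union bound over the $q^{|U|}$ colorings. This gives
$$\gamma(C)\ge\inf_{n,W}\Big\{\mathbf E_x\sum_ag(a)W_a(x)+t_f(W)\Big\}-A\sqrt{c+1},$$
with $A$ depending only on $q$. So $\liminf_{C\to\infty} u\ge M_q(H)$ in the Ramsey case. In the Turán case, supersaturation gives $\liminf_{C\to\infty} u\ge1/(\chi(H)-1)$.

Now take $C_t=\sup\{C:u(C)\le t\}$ and $C'_\alpha=\sup\{C:u(C)\le1-\alpha\}$. ∎

## 4 Pools: proof of Proposition 3.1

### 4.1 Counting petals

Let $G^+=G(n,Kp)$ for a constant $K$. A *petal* at a site $x$ is a set of $k-1$ sites that forms a copy of $H$ together with $x$.

**Lemma 4.1.** *The number of petals at $x$ in $G^+$ has bounded moments of every order. For fixed $\ell$, the expected number of $\ell$-tuples of distinct petals at $x$ in which two share a vertex outside $x$ is $o(1)$.*

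*Proof.* Add the petals one at a time. Suppose the new copy meets the union of $x$ and the earlier petals in $F\subset H$. It multiplies the expected count by $O(n^{v(H)-v(F)}p^{k-e(F)})$. This factor is $O(1)$, and it is $o(1)$ unless $F=x$ or $F=H$.

It remains to check that a union of petals that are disjoint outside $x$ contains no further petal. Such a petal would split into at least two pieces. A piece with $e_i$ edges and $v_i$ vertices outside $x$ has $e_i<m_2v_i$. Summing gives $k-1<m_2(v(H)-2)$, which is false. ∎

A *star* is a union of petals at $x$ that are disjoint outside $x$; the edge $x$ is not included. Every subgraph $F$ of a star with $v(F)\ge3$ satisfies
$$e(F)-1<m_2(v(F)-2).\tag{4.1}$$
Indeed, if $F$ contains both ends of $x$, summing over petals gives $e(F)\le m_2(v(F)-2)$. Otherwise $F$ consists of proper subgraphs of $H$ sharing at most one vertex, and (4.1) follows from $m_2>1$.

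Orient the edges of a fixed star $S$. For functions $V=(V_e)_{e\in S}$ on $[n]^2$, let $t^*(V)=\mathbf E\prod_eV_e(\phi(e))$, with $\phi$ a uniformly random injection. Put $\mu=1+p^{-1}\mathbf 1_{G^+}$.

**Lemma 4.2.** *W.h.p., for all $0\le V_e,V'_e\le\mu$,*
$$|t^*(V)-t^*(V')|=O\big(\max_e\|V_e-V_e'\|_\square\big)+o(1).$$

*Proof.* Fix $e_0\in S$ and condition on $\phi(e_0)=y$. For $B\subset E(S)-e_0$ and $z=(z_e)_{e\in B}$ put
$$Z(y,B,z)=p^{-|B|}\,\mathbf E_\phi\Big[\mathbf 1\{\phi(e)=z_e\text{ for }e\in B\}\prod_{e\notin B+e_0}\mu(\phi(e))\Big].$$
By (4.1) there is $\zeta>0$ such that $p^{-|B|}\mathbf P[\phi(e)=z_e\text{ for }e\in B]\le n^{-3\zeta}$ whenever $B\ne\emptyset$.

Compute the moment of $Z$ of order $\ell=\lceil\ln^2n\rceil$ by choosing the $\ell$ injections in turn. A site not seen before contributes a factor $1+K$, and a repeated site at most $2/p$. For each injection there are $(\ln n)^{O(1)}$ patterns of repetition. Markov's inequality and a union bound now show that w.h.p., for a constant $A$ and all $y,z$,
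$$Z(y,\emptyset)\le A,\qquad Z(y,B,z)\le n^{-2\zeta}\quad(B\neq\emptyset).$$

Consider a dual function $h(y)=\mathbf E_\phi\prod_{e\ne e_0}V_e(\phi(e))\le A$. Let $\eta=n^{-\zeta/e(S)}$, and put each $z$ into a set $S_e$ independently with probability $\eta pV_e(z)$. Replacing every $V_e$ by $(\eta p)^{-1}\mathbf 1_{S_e}$ gives an unbiased estimate $\hat h(y)$. Classifying pairs of injections by the edges on which they agree, we find
$$\operatorname{Var}\hat h(y)\le A\,2^{e(S)}\eta^{-e(S)}n^{-2\zeta}=o(1).$$
Hence some sets $S_e$ of size $O(\eta N)$ satisfy $\mathbf E_y\,\mu\,|h-\min(\hat h,A)|=o(1)$.

Let $\mathcal N$ consist of the indicators of rectangles and all functions $\min(\hat h,A)$ arising from sets of this size. This family is deterministic, and $\ln|\mathcal N|\le N^{1-\Omega(1)}$. Every $\psi$ in the convex hull of $\pm\mathcal N$ is uniformly within $o(1)$ of an average of $\ell$ members. By the Chernoff bound, w.h.p. $\mathbf E_y(\mu-1-K)\psi_+\le o(1)$ for all such $\psi$.

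The minimax theorem now gives, for each $0\le V_e\le\mu$, a function $0\le\tilde V_e\le1+K$ with $\mathbf E_y(V_e-\tilde V_e)\psi=o(1)$ for all $\psi\in\mathcal N$. In particular $\|V_e-\tilde V_e\|_\square=o(1)$.

Replace the $V_e$ by the $\tilde V_e$ one at a time. Since $\tilde V_e\le(1+K)\mu$, each replacement is tested against a bounded multiple of a dual function, and so changes $t^*$ by $o(1)$. Do the same for $V'$, and apply the dense counting lemma. ∎

**Lemma 4.3.** *Fix $\mathcal Y$ and a function $F$, of at most polynomial growth, of the numbers of petals with each multiset of labels. W.h.p. the following holds uniformly. Let $\chi$ be a labeling of $U\subset E(G^+)$, let $W$ have entries in $[0,1]$ with $\|[\chi]-W\|_\square=o(1)$, and let $R$ be an average of indicators of rectangles. Then*
$$\mathbf E_xR(x)F(\text{petals at }x\text{ in }U)=\mathbf E_xR(x)\,\mathbf EF(\operatorname{Po}(\lambda_W(x)))+o(1).$$

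*Proof.* We may assume that $R$ is the indicator of one rectangle. By Lemma 4.1, each joint factorial moment of the petal counts, weighted by $R$, is within $o(1)$ of a linear combination of terms $t^*(V)$. Here each $V_e$ is a coordinate of $[\chi]$, and the sides of the rectangle are absorbed into edges at the two ends of $x$.

Lemma 4.2 replaces $[\chi]$ by $W$, which gives the factorial moments of the right-hand side. Mixtures of Poisson laws with bounded intensities form a compact family and are determined by their moments. The assertion follows. ∎

### 4.2 The construction

Choose a large integer $T$ and then a much larger integer $D$. Let $d_t=d((t-1)/T)^{k-1}$ and $K=\max_{2\le t\le T}1/\mathbf P[\operatorname{Po}(d_t)=D]$. Give each edge $x$ of $G^+$ a uniform *layer* in $[T]$ and a uniform mark $u_x\in[0,K]$.

We select sets $U_1,\dots,U_T$ in turn. At stage $t$, a *back petal* is a petal contained in $U_{<t}$. Put $w_1=1$ and
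$$w_t(x)=\frac{\mathbf 1\{x\text{ has exactly }D\text{ back petals}\}}{\mathbf P[\operatorname{Po}(d_t)=D]}\qquad(t\geq 2).$$
An edge $x$ of layer $t$ can be treated in two ways.

- *Plain:* select $x$ if $u_x\le1$. Each back petal then forms one hyperedge with $x$.
- *Tilted:* select $x$ if $u_x\le w_t(x)$. Each back petal then forms $\operatorname{Po}(d_t/D)$ hyperedges with $x$.

If all edges are plain, we get $G(n,p)$ and its copies of $H$, except those whose highest layer occurs twice. In expectation there are $O_*(N/T)$ of these.

If all edges are tilted, we get the Poisson sample of a pool with weights $d_t/D$. From this pool delete every constraint that shares two sites with another copy of $H$ in $G^+$. By Lemma 4.1 this removes $o(N)$ constraints in expectation. The result is $\Lambda_n$. Invariance, locality and R2 are clear.

We also use hybrids. In these, the layers below some $t$ are tilted, those above $t$ are plain, and each edge of layer $t$ is tilted independently with probability $s$. In every hybrid, w.h.p.
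$$\|p^{-1}\mathbf 1_{U_i}-1/T\|_\square=o(1)\qquad\text{for all }i.\tag{4.2}$$
Indeed, if this holds for the layers below $i$, then Lemma 4.3 gives $\|w_i-1\|_\square=o(1)$. Given those layers, sites enter $U_i$ independently. A Chernoff bound over the $4^n$ rectangles yields (4.2). In particular R1 holds.

### 4.3 Property R3

Condition on the layers below $t$. For each labeling $\chi$ of $U_{<t}$ fix kernels $W^i$ such that $W^i/T$ models $\chi$ on $U_i$. Let $\lambda_t=\lambda_{W^{<t}}$, where $W^{<t}=\sum_{i<t}W^i/T$. This measure has mass $d_t$ at every site.

Let $\hat\lambda_t(x)$ give mass $d_t/D$ to the labels of each back petal at $x$, spread evenly over their orderings. Given that a Poisson process has $D$ points, these points are i.i.d. Products of coordinates of $\lambda_t/d$ are averages of rectangles. So we may expand the square and apply Lemma 4.3 to obtain
$$\mathbf E_xw_t(x)\|\hat\lambda_t(x)-\lambda_t(x)\|_2^2\le d^2/D+o(1).$$
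Hence, for fixed $\eta>0$, the probability that $\eta N$ sites of $U_t$ have $\|\hat\lambda_t-\lambda_t\|_2>\eta$ is at most $(3d^2/(D\eta^3))^{\eta N}$. For large $D$ this beats a union bound over the at most $|\mathcal Y|^{2N}$ labelings.

Taking $\eta$ small and using (K2), we find that w.h.p., for all $\chi$ and $\Phi$,
$$\Big|N^{-1}\sum_e\Lambda_e\Phi(\chi|_e)-\sum_t\langle W^t/T,\lambda_t\rangle_\Phi\Big|\le\delta/2.$$
The second sum is the part of $t_\Phi(\sum_tW^t/T)$ in which the highest layer occurs once. The remainder is $O_*(1/T)$. Together with (K2), this proves R3.

### 4.4 The optimum is preserved

For $b>0$ let $Z=\sum_\sigma e^{-b\operatorname{cost}(\sigma)}$. The minimum cost is within $|U|\ln q/b$ of $-b^{-1}\ln Z$. So it suffices to show that, for fixed $b$, the values of $\mathbf E\ln Z$ in the plain and tilted models differ by $O_*((1+b)N/D)+o(N)$.

Consider a hybrid at layer $t\geq 2$. Inserting a site $x$ into this layer does not affect which other sites are selected, because all later layers are plain. Therefore
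$$\frac{d}{ds}\mathbf E\ln Z=\frac NT\,\mathbf E\,\mathbf E_x\big[w_t(x)\Delta^{\rm tilted}(x)-\Delta^{\rm plain}(x)\big]+o(N),$$
where $\Delta$ is the expected change in $\ln Z$ caused by the insertion.

If $x$ arrives with petals $P_1,\dots,P_m$, this change is
$$\ln\Big\langle\sum_{a\in[q]}e^{-bg(a)}\prod_{i\le m}e^{-bf(a,\sigma|_{P_i})}\Big\rangle,$$
where $\langle\cdot\rangle$ is the Gibbs average before the insertion. It is at most $\ln q+b(m+1)$ in absolute value. Replace the Gibbs average by the average over $\ell$ independent samples. By Lemma 4.1, the resulting error in the derivative, divided by $N$, tends to zero as $\ell\to\infty$, uniformly in $n$.

Label each selected site by its layer and its $\ell$ sampled colors. The approximate change depends only on the labels of the petals. By (4.2), (K1) and Lemma 4.3, we may compute its average over $x$ as though the labeled petals formed a Poisson process. In this process the back petals have total intensity $d_t$ and are independent of the other petals.

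A plain site then receives $\operatorname{Po}(d_t)$ back petals with i.i.d. labels. For a tilted site, the factor $w_t$ conditions on there being $D$ back petals, from which $\operatorname{Po}(d_t)$ are drawn with replacement. The two experiments agree unless some petal is drawn twice. Their expected changes therefore differ by $O_*((1+b)/D)$, whatever the value of $\ell$. Integrating over $s$ and summing over $t$ completes the proof of Proposition 3.1. ∎

## 5 The exchange: proof of Proposition 3.2

### 5.1 Forecasts

Let $z$ be a discrete random variable that determines a set $U$ of sites, with $\mathbf E|U|\le2N$. Let $Y:U\to\mathcal M$ be a random labeling. Independently of $(Y,z)$, give each site three independent marks:

- an exponential *clock* $\tau_v$ of rate one;
- a *threshold* $\theta_v$, with $\ln\theta_v$ uniform on $[\ln\theta_-,\ln\theta_+]$;
- a uniform *seed* $u_v\in[0,1]$.

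Put $\Theta=(\theta_v,u_v)_v$ and $P_a=\{(v,\tau_v,Y_v):\tau_v\le a\}$, and let
$$\mu_v=\mathcal L(Y_v\mid z,\Theta,P_{\theta_v}).$$
This depends only on $z$, the set of revealed sites and their labels.

The *forecast* $m_v$ is obtained by replacing each partial sum $S$ of $\mu_v$ by $\lfloor QS+u_v\rfloor/Q$, where $Q$ is a fixed integer. It lies in a finite subset of $\mathcal P(\mathcal M)$, and $\|m_v-\mu_v\|_1\le|\mathcal M|/Q$.

**Lemma 5.1.**

*(i) Suppose $I(X;Y\mid z,\Theta,P_a)\le bN$ for all $a$. Then, with $A=A(\mathcal M,\theta_\pm)$,*
$$\mathbf E\sum_v\|\mathcal L(Y_v\mid z,\Theta,P_{\theta_v},X)-\mu_v\|_1\le Ab^{1/6}N.$$

*(ii) Let $\hat m$ be computed with the same $\Theta$ and independent clocks. Then, with $A'=A'(\mathcal M,Q)$, we have $\mathbf E|\{m\ne\hat m\}|\le A'N/\sqrt{\ln(\theta_+/\theta_-)}$.*

*(iii) Let two instances of the construction be coupled in any way. Suppose that $\operatorname{Ent}(z\mid z')$, $\operatorname{Ent}(z'\mid z)$ and $\mathbf E|\{Y\ne Y'\}|$ are $o(N)$. Suppose also that the expected number of sites with different marks or different membership in $U,U'$ is $o(N/\ln n)$. Then $\mathbf E|\{m\ne m'\}|=o(N)$.*

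*Proof.* For (i) and (ii) we may condition on $U$. Let $G_v(a)=\operatorname{Ent}(Y_v\mid z,P_a)$. This function is nonincreasing and at most $\ln|\mathcal M|$. Let $\hat P$ be defined like $P$ from fresh independent clocks, so that $(P_a,\hat P_u)$ reveals sites at the same rate as $P_{a+u}$.

(i) We may assume $b\le1$. Put $\eta=b^{1/3}$, and round $\theta_v$ up to a multiple of $\eta$. For $u\le\eta$, monotonicity of conditional entropy gives
$$I(Y_v;X\mid z,\Theta,P_{\theta_v})\le\mathbf E[G_v(\theta_v)-G_v(\theta_v+2\eta)]+\sum_aI(Y_v;X\mid z,\Theta,P_a,\hat P_u),$$
where $a$ ranges over the $O(1/\eta)$ rounded values. The first term is $O(\eta)$, because $\theta_v$ has a bounded density. For each $a$, the chain rule gives
$$\int_0^\eta\sum_vI(Y_v;X\mid z,\Theta,P_a,\hat P_u)\,du=I(\hat P_\eta;X\mid z,\Theta,P_a)\le bN.$$
Thus $\sum_vI(Y_v;X\mid z,\Theta,P_{\theta_v})=O(\eta+b/\eta^2)N$. Now apply Pinsker's inequality.

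(ii) We have $I(Y_v;\hat P_a\mid z,P_a)=G_v(a)-G_v(2a)$. At $a=\theta_v$ its mean is at most $\ln|\mathcal M|/\ln(\theta_+/\theta_-)$. By Pinsker's inequality, both $\mu_v$ and $\hat\mu_v$ are close to the posterior given both sets of revealed sites. They are rounded differently with probability at most $Q|\mathcal M|\,\|\mu_v-\hat\mu_v\|_1$.

(iii) Call a site exceptional if its marks, membership or $Y$-label differ between the instances. Let $X$ record:

- the variable $z'$;
- the exceptional sites and their $Y'$-labels;
- for each site with different marks or membership, the rank of its primed clock among the thresholds $(\theta_v)_v$.

Then $\operatorname{Ent}(X\mid z)=o(N)$. For unexceptional $v$, the vector $\mu'_v$ is a function of $(z,\Theta,P_{\theta_v},X)$. Let $\delta_{Y_v}$ be the unit vector at $Y_v$. Summing over unexceptional sites, (i) gives
$$\mathbf E\sum_v(\delta_{Y_v}-\mu_v)\cdot(\mu_v'-\mu_v)=o(N).$$
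By symmetry the same holds with $\delta_{Y_v}-\mu_v'$ as the first factor. Subtracting gives $\mathbf E\sum_v\|\mu_v-\mu_v'\|_2^2=o(N)$.

Finally, suppose $\|\mu_v-\mu_v'\|_1\le\eta$. The roundings agree unless $u_v$ lies within $Q\eta$, modulo one, of one of $|\mathcal M|$ points determined by $\mu_v$. Since $u_v$ is independent of $\mu_v$, this has probability $O(\eta)$. Let $\eta\to0$. ∎

### 5.2 The procedure

We choose the parameters in the following order.

1. Take $L\ge e^{2/\beta}/\beta^2$ and $\varepsilon=\beta^2L^{-2}e^{-3/\beta}$.
2. For $s=L-1,\dots,0$, let $\mathcal M_s$ be the set of possible forecasts of $\mathcal M_{s+1}$-valued labels, with rounding error at most $\varepsilon$.
3. Put $J_L=1$. For $s=L-1,\dots,0$, choose $\theta_+^s$ with $J_{s+1}\theta_+^s\ln|\mathcal M_{s+1}|\le\varepsilon$. Choose $\theta^s_-$ so that the bound in Lemma 5.1(ii) is at most $\varepsilon N$. Then let $J_s$ be a sufficiently large multiple of $J_{s+1}$. Finally put $J=J_0$.
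4. Take $\eta>0$ with $\eta\sum_s\ln|\mathcal M_s|\le1/J$, and then $\delta$ sufficiently small.

For each $s$, split the steps $1,\dots,J$ into $J_s$ equal intervals, called *$s$-blocks*.

**The planting density.** Let $a_s=1/L$ for $0\le s\le L-2$, let $a_{L-1}=0$ and $a_L=\beta^2$, and put $b_s=\sum_{t\ge s}a_t$. Define $F_s:\mathcal M_s^k\to[0,\beta]$ by $F_L=\beta f$ and
$$F_s(y)=-b_{s+1}\ln\mathbf E\exp(-F_{s+1}(y')/b_{s+1}),\qquad y'\sim y_1\otimes\dots\otimes y_k.\tag{5.1}$$
Put $F_{-1}=0$. For $y^t\in\mathcal M_t^k$ let
$$\rho_s(y^0,\dots,y^s)=\prod_{t\le s}\exp\frac{F_{t-1}(y^{t-1})-F_t(y^t)}{b_t},\qquad\Phi=b_0(1-\rho_0).$$
Then $\Phi$ is symmetric and takes values in $[0,\beta]$. Summation by parts gives, for all arguments,
$$|\ln\rho_s|\le1/\beta,\qquad\sum_{s=0}^La_s\ln\rho_s+\beta f(y^L)=0.\tag{5.2}$$
By (5.1), averaging $\rho_{s+1}$ over $y^{s+1}\sim\bigotimes_iy_i^s$ gives $\rho_s$.

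**The steps.** We maintain labelings $m^s:U\to\mathcal M_s$, with $m^L=\sigma$. An item $x$ has *labels* $y^s(x)\in\mathcal M_s^k$, read from $m^s$ at its sites and from the level-$s$ entries of its paths. Step $j$ has two parts.

- **E1.** For $s=L-1,\dots,0$, if an $s$-block starts at $j$, let $m^s$ be the forecast of $Y=m^{s+1}$, using fresh marks. Here $z$ consists of $\mathcal O$ and the level-$s$ views of the new batches before the block and the old batches after the block.
- **E2.** Discard $\xi_j$. Draw $\xi_j'$ as a Poisson process of intensity $\rho_L(y(x))\,\alpha_j'(dx)$.

We write $m_j^0$ for the labeling $m^0$ in use at step $j$.

For the analysis only, draw *duplicate clocks* for level $s$ once per $(s+1)$-block. Let $\hat m^s$ be the forecast of $m^{s+1}$ computed with these clocks and the current $z$ and $\Theta$. Put $\hat m^L=\sigma$.

The *advice* of level $s$ consists of the current $\Theta$, the duplicate clocks, and the values of $m^{s+1}$ at sites whose duplicate clock is at most $\theta_+^s$. Let $\mathcal A_s$ be the current advice of all levels below $s$. At step $j$ put
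$$\mathcal F_s=\big(\mathcal A_s,(\xi'_{<j},\xi_{>j})^s\big),\qquad \mathcal G_s=\big(\mathcal F_s,(\xi_j')^s\big),$$
adding $\sigma$ when $s=L$. The $\mathcal G_s$ increase with $s$, and $\mathcal F_s$ determines $\hat m^0,\dots,\hat m^{s-1}$.

### 5.3 The forecasts are accurate

In the next lemma, the item $x$ at step $j$ is drawn from $\alpha_j$, independently of the run given $\mathcal O$.

**Lemma 5.2.** *For each $s<L$,*
$$\sum_j\mathbf E\int\Big\|\mathcal L\big(y^{s+1}(x)\mid\mathcal G_s,x^s,y^{\le s}(x)\big)-\bigotimes_iy_i^s(x)\Big\|_1\alpha_j(dx)=O_*(\varepsilon N).$$
*The same holds with $\alpha_j'$ in place of $\alpha_j$.*

*Proof.* Let $B$ be the $s$-block containing $j$, and let $Y,z,\Theta,P$ refer to its level-$s$ forecast. Let $X$ consist of:

1. the level-$s$ views $\xi_B^s$ of the old batches in $B$;
2. the level-$s$ views of the new batches in $B$ up to step $j$;
3. for each $t<s$, the current marks and duplicate clocks of level $t$, and the values of $m^{t+1}$ at sites where either clock is at most $\theta_+^t$;
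4. a set $\Pi$ containing each site independently with probability $\eta$, and all current labels on $\Pi$.

Then $(z,\Theta,P_{\theta_v},X)$ determines $\mathcal G_s$ and $m_v^0,\dots,m_v^s$.

We bound $I(X;Y\mid z,\Theta,P_a)$ by exposing the parts of $X$ in the order in which they were generated. Fresh marks contribute nothing. A new batch has relative entropy $O(N/J)$ from its reference law, even given the whole past. The revealed labels in parts 3 and 4 have entropy $O(N/J_s)$ by the choice of parameters. So parts 2–4 contribute $O(N/J_s)$, with a constant independent of the block structure.

The marks of level $s$ are independent of $(\xi,Y,z)$. Hence part 1 contributes at most
$$I(\xi_B^s;Y\mid z)\le\mathcal D(\xi_B\mid\xi_{>B},\xi',Y).$$
The labeling $Y$ is fixed throughout an $(s+1)$-block. By the chain rule and (3.3), the sum over the $s$-blocks within one $(s+1)$-block is at most
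$$\mathcal D(\xi)+I(\xi;\xi')+\operatorname{Ent}(Y)\le N/\beta^2+\mathcal D(\xi'\mid\xi)+2N\ln|\mathcal M_{s+1}|=O(N).$$
On average over $j$, the hypothesis of Lemma 5.1(i) therefore holds with $b=O(J_{s+1}/J_s)$.

Let $\epsilon_v(\Pi)$ be the expected $\ell_1$-distance between $m_v^s$ and $\mathcal L(Y_v\mid z,\Theta,P_{\theta_v},X)$, given $\Pi$ and $\mathcal O$. If $J_s$ is large enough, then $\mathbf E\sum_v\epsilon_v(\Pi)\le3\varepsilon N$ on average over $j$. This proves the lemma for stubs, whose paths follow the product law exactly.

For a constraint $e$, expose the labels $m_v^{s+1}$, $v\in e$, one at a time. By convexity the error is at most $\sum_{v\in e}\mathbf E[\epsilon_v(\Pi)\mid\Pi\supset e-v]$. Summing with weights $\Lambda_e$ gives $\sum_v\mathbf E[\epsilon_v(\Pi)Z_v]$, where
$$Z_v=\eta^{1-k}\sum_{e\ni v}\Lambda_e\mathbf 1\{e-v\subset\Pi\}.$$
This variable has mean $d_v$, and by R2 its variance is at most $\eta^{1-k}\delta d_v$. Since $\epsilon_v\le2$, the bound (3.2) finishes the proof for small $\delta$. ∎

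By the tower property, Lemma 5.2 implies
$$\sum_j\mathbf E\int\big|\mathbf E[\rho_L\mid\mathcal G_s,x^s,y^{\le s}]-\rho_s\big|\,d\alpha_j=O_*(Le^{1/\beta}\varepsilon N),\tag{5.3}$$
and likewise for $\alpha_j'$.

### 5.4 The change in potential

Follow $\Psi$ through the run, with its level-$s$ term conditioned on $\mathcal A_s$. The term $\mathcal D(\xi\mid\sigma)$ counts as level $L$. By (3.3), forgetting old advice cannot increase a term, and fresh marks do not change it. The revealed values in the advice of level $s$ are renewed $J_{s+1}$ times, each time with entropy at most $2N\theta_+^s\ln|\mathcal M_{s+1}|$. So the advice costs $O_*(L\varepsilon N)$ in total.

By the chain rule, E2 changes the potential by $S_j(\xi_j')-S_j(\xi_j)$, where
$$S_j(\zeta)=\frac1L\sum_{s=1}^{L-1}\mathcal D(\zeta^s\mid\mathcal F_s)+\beta^2\mathcal D(\zeta\mid\mathcal F_L)+\beta\,\mathbf E\sum_{x\in\zeta}f(y^L(x)).$$

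**The discarded batch.** For a bounded positive function $r$ determined by $\mathcal F$, the variational formula for relative entropy gives
$$\mathcal D(\zeta\mid\mathcal F)\ge\mathbf E\Big[\sum_{x\in\zeta}\ln r(x)+\int(1-r)\,d\alpha\Big].$$
Let $\hat y$ denote the labels read from $\hat m$. Use $r=\rho_{s-1}(\hat y)$ at level $s<L$, and $r=\rho_L(\hat y)$ at level $L$. By (5.2) the logarithms cancel the cost, leaving
$$S_j(\xi_j)\ge\sum_{s=0}^La_s\,\mathbf E\int(1-\rho_s(\hat y))\,d\alpha_j.$$
Lemma 5.1(ii) and (3.2) allow us to replace $\hat y$ by $y$. Then (5.3) allows us to replace each $\rho_s$ by $\rho_0$. Hence
$$\sum_jS_j(\xi_j)\ge\sum_j\mathbf E\int\Phi\,d\alpha_j-O_*(\beta^2N).\tag{5.4}$$

**The new batch.** Let $\varphi(r)=r\ln r-r+1$, and give the points of $\xi_j'$ independent uniform times in $[0,1]$. A point process with predictable intensity $r_u\alpha$ has relative entropy $\mathbf E\int_0^1\!\int\varphi(r_u)\,d\alpha\,du$ from the Poisson process.

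Given $\mathcal F_s$, the density $r_u$ of the level-$s$ view is the conditional expectation of $\rho_L$ given $\mathcal F_s$, $x^s$ and the views of the earlier points. By Jensen's inequality,
$$\mathcal D((\xi_j')^s\mid\mathcal F_s)\le\mathbf E\int\varphi\big(\mathbf E[\rho_L\mid\mathcal G_s,x^s,y^{\le s}]\big)\,d\alpha_j'.$$
By (5.3) we may replace the integrand by $\varphi(\rho_s)$. Moving the weight $1/L$ from level $L-1$ to level $0$ costs $O_*(e^{2/\beta}N/L)$ in total. Therefore
$$\sum_jS_j(\xi_j')\le\sum_j\mathbf E\int\Big[\sum_{s=0}^La_s\varphi(\rho_s)+\beta f\rho_L\Big]d\alpha_j'+O_*(\beta^2N).$$
Using (5.3) again, replace $\rho_s\ln\rho_s$ by $\rho_L\ln\rho_s$ and $1-\rho_s$ by $1-\rho_0$. By (5.2) the integrand becomes $\Phi$. Together with (5.4), this proves Proposition 3.2. ∎

## 6 The comparison: proof of Proposition 3.3

### 6.1 The two runs

Let $\Gamma=(\xi_1,\dots,\xi_J)$ consist of independent $\operatorname{Po}(\Lambda/J)$ batches, and let $\sigma=\sigma(\Gamma)$ be an optimal coloring of their union.

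Let $\mathcal R$ be the compact convex set of tuples $r=(W_j,W_j')_{j\le J}$ of kernels on $[n]^2$ with label set $\mathcal M_0$. With $\upsilon$ the uniform distribution on $\mathcal M_0^{k-1}$, put
$$h_j^r(x)=\beta^2\upsilon+\int_0^1\lambda_{uW_j+(1-u)W_j'}(x)\,du.$$
This measure has mass $d+\beta^2$, and its entries are bounded away from zero. By (3.1),
$$\big|\langle W_j-W_j',h_j^r\rangle_\Phi-t_\Phi(W_j)+t_\Phi(W_j')\big|\le\beta^2.\tag{6.1}$$

A *guess* assigns an element $r(\Gamma)\in\mathcal R$ to each of the countably many values of $\Gamma$. Since $r(\Gamma)$ might encode all of $\Gamma$, we make only a coarse version public.

Let $\ell\le\ln n$ tend to infinity so slowly that $\ell^4\|p^{-1}\mathbf 1_U-1\|_\square\to0$. Let $\mathcal K$ be the set of equipartitions of $[n]$ into $\ell$ parts, each equipped with a tuple of step kernels whose values are multiples of $1/\ell$. Then $\ln|\mathcal K|=o(N)$. By (K1), every $r\in\mathcal R$ is within cut distance $\epsilon_n\to0$ of some member of $\mathcal K$. Given $\Gamma$, draw $\kappa\in\mathcal K$ with probability proportional to $(2\epsilon_n-\|\kappa-r(\Gamma)\|_\square)_+$.

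**The small run** applies the procedure to $(\sigma,\Gamma)$ with $\mathcal O=\kappa$. Its new batches are stubs with reference intensities $h_j^\kappa/J$.

Afterwards, the *record* of a site is its color together with its stubs in each batch. The partition in $\kappa$ divides $[n]^2$ into *cells*, one for each unordered pair of parts. Let $\hat\nu_x$ be the empirical distribution of the records in the cell containing $x$, and let $\nu_{\Gamma,x}=\mathbf E[\hat\nu_x\mid\Gamma]$.

**The large run** uses an independent pool $\Lambda_{n'}$ with site set $U'$, and $\mathcal O=(\Gamma,\Lambda_{n'})$. The *type* of a site is its reduction modulo $n$, and functions on $[n]^2$ are extended to $[n']^2$ through types. Each site of type $x$ independently draws a record from $\nu_{\Gamma,x}$. This gives a state with reference intensities $h_j^{r(\Gamma)}/J$. We apply the procedure with new reference intensities $\Lambda_{n'}/J$, and call its labelings $m_j'^{\,0}$.

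### 6.2 A correct guess

**Lemma 6.1.** *There is a guess $r(\Gamma)=(W_j,W'_j)_j$ such that, for all $j$,*
$$\mathbf E\|[m_j^0]-W_j\|_\square=o(1),\qquad\mathbf E\|[m_j'^{\,0}]-W_j'\|_\square=o(1).$$
*The first limit is as $n\to\infty$, uniformly in $n'$. The second is as $n'\to\infty$.*

*Proof.* **The fixed point.** Fix a model for every labeling of $U$. Given a guess, define a new one. Its $W_j$ is the conditional expectation, given $\Gamma$, of the model of $m_j^0$. Its $W_j'(x)$ is the law of $m_j'^{\,0}$ at a site of type $x$, given $\Gamma$ and given that the site lies in $U'$. By the invariance of $\Lambda_{n'}$, the choice of site does not matter.

The map from old to new guesses is continuous in the product topology. Indeed, batches and labels are discrete, and a conditional probability is continuous wherever its condition has positive probability. By induction over the steps, the laws of both runs depend continuously on the guess in total variation. The Schauder–Tychonoff theorem provides a fixed point.

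It remains to show that in either run, uniformly over guesses, each profile is concentrated about its conditional mean given $\Gamma$. In the rest of the proof, $n$ and $N$ refer to the run under consideration, and $m$ is its labeling at step $j$.

**A second copy of the run.** Given $\Gamma$, and given $\kappa$ in the small run, realize the run as a function of a vector $\omega$ of $O(N)$ independent coordinates. Attach to each site its marks for all forecasts. Attach each possible item to one of its sites, with a unit-rate Poisson process for each step. The multiplicity of the item in E2 is the number of points below its prescribed intensity.

In the small run, each site is a coordinate. In the large run, split the sites of $K_n$ into $\lceil N\rceil$ nearly equal groups. A coordinate describes the edges of $G(n,Kp)$ in one group and all their marks, including those used to draw records.

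Let $R$ specify a rectangle, a label and a sign attaining $\|[m]-\mathbf E([m]\mid\Gamma)\|_\square$. Then $\operatorname{Ent}(R)=O(n)$. Marton's inequality [17] states that a law at relative entropy $\Delta$ from a product law on $M$ coordinates can be coupled to it at expected Hamming distance at most $\sqrt{M\Delta/2}$. So there is a copy $\tilde\omega$ of $\omega$, independent of $(\Gamma,R)$, at expected distance
$$O(\sqrt{Nn})=N^{1-\Omega(1)}$$
from $\omega$. In the small run also draw $\tilde\kappa$ afresh given $\Gamma$. Let $\tilde m$ be the resulting labeling. It is independent of $R$ given $\Gamma$, whence
$$\mathbf E\|[m]-\mathbf E([m]\mid\Gamma)\|_\square=O\big(\mathbf E|\{m\ne\tilde m\}|/N\big).\tag{6.2}$$

**The two copies stay close.** In the small run, the pools and initial states coincide and $\operatorname{Ent}(\kappa)=o(N)$. By (K2) and the choice of $\ell$, the intensities $h^\kappa$ and $h^{\tilde\kappa}$ differ by $o(1)$ on average over $U$.

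In the large run, outside an event of probability $O(n^{-10})$, every group contains $n^{o(1)}$ edges, and by Lemma 4.1 every edge lies in $n^{o(1)}$ copies of $H$. The pool is built by a rule of bounded radius. So the pools and marks differ in $N^{1-\Omega(1)}$ places in expectation, and these differences have entropy $o(N)$. The initial records differ only at those sites.

We now show by induction over the operations that all labelings and batches differ in $o(N)$ places in expectation. There are $O(N)$ possible items, so a difference of this size has entropy $o(N)$. Lemma 5.1(iii) therefore handles each forecast in E1.

In E2, and in the initial records, multiplicities are dominated by Poisson variables of bounded mean. The number of possible items at a site has bounded second moment on average. By Cauchy–Schwarz, the $o(N)$ sites with different labels or marks account for $o(N)$ differences. The remaining differences come from $h^\kappa-h^{\tilde\kappa}$ and also number $o(N)$ in expectation.

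Thus the right-hand side of (6.2) is $o(1)$. ∎

### 6.3 Passing from the small run to the large run

Fix the guess from Lemma 6.1, and from now on condition on $\Lambda_{n'}$ being regular. Let $\Psi_0,\Psi_1$ be the potentials before and after the small run, and $\Psi_0',\Psi_1'$ those of the large run.

**Lemma 6.2.** $\Psi_0'/N'\le(1+o(1))\Psi_1/N+o(1)$.

*Proof.* Let $\psi(\nu,h)$ be the potential of a single site whose record has law $\nu$ and whose reference intensities are $h_j/J$. This function is nonnegative and convex in $\nu$.

The number of stubs at a site is dominated by a Poisson variable of bounded mean, and there are at most $\ln^2n$ cells. Hence the family $\hat\nu$ has entropy $o(N)$. By (3.3), conditioning on it raises $\Psi_1$ by only $o(N)$.

Relative entropy from a product measure is at least the sum of the relative entropies of the marginals. Average these marginals over each cell, or, for the term conditioned on $\sigma$, over the sites of each color in each cell. The averages are the corresponding views of $\hat\nu_x$. By R1 and the choice of $\ell$, each cell contains its proportional share of $U$, up to a factor $1+o(1)$. Convexity now gives
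$$\mathbf E\,\mathbf E_x\psi(\hat\nu_x,h^\kappa(x))\le(1+o(1))\Psi_1/N+o(1).$$

Replacing $h^\kappa$ by $h^{r(\Gamma)}$ changes each relative entropy by the expected sum of $\ln(h^\kappa/h^{r(\Gamma)})$ over the stubs of a record. Both intensities are bounded away from zero, and by (K2) they differ by $o(1)$ on average. So the total change is $o(1)$. Convexity then allows us to replace $\hat\nu_x$ by $\nu_{\Gamma,x}$.

Finally, the records of the large run are independent given $\mathcal O$. By R1 for $\Lambda_{n'}$,
$$\Psi_0'/N'=(1+o(1))\,\mathbf E\,\mathbf E_x\psi(\nu_{\Gamma,x},h^{r(\Gamma)}(x)).\qquad∎$$

### 6.4 Conclusion

The batches $\Gamma$ have exactly their reference law, and $\operatorname{Ent}(\kappa)=o(N)$. By (3.3),
$$\Psi_0\le\beta\operatorname{opt}(\Lambda)+\beta^2|U|\ln q+o(N).$$
Apply Proposition 3.2 to the small run, and evaluate the integrals using Lemma 6.1, R3 and (K2). With $h_j=h_j^{r(\Gamma)}$, this gives
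$$\frac{\Psi_1}N\le\frac{\Psi_0}N+\frac1J\sum_j\mathbf E\big[\langle W_j,h_j\rangle_\Phi-t_\Phi(W_j)\big]+O_*(\beta^2).$$
In particular $\Psi_1=O_*(\beta N)$, so Lemma 6.2 gives $\Psi_0'\le N'$. Proposition 3.2 therefore applies to the large run as well:
$$\frac{\Psi_1'}{N'}\le\frac{\Psi_0'}{N'}+\frac1J\sum_j\mathbf E\big[t_\Phi(W_j')-\langle W_j',h_j\rangle_\Phi\big]+O_*(\beta^2).$$
By (6.1) the two sums cancel up to $\beta^2$. Together with Lemma 6.2, this yields
$$\Psi_1'/N'\le\beta\operatorname{opt}(\Lambda)/N+O_*(\beta^2).\tag{6.3}$$

The final batches $\xi'$ of the large run consist of constraints, so all their views coincide. Let $X(\xi')$ be their minimum cost. Then $\Psi_1'\ge\frac12\mathcal D(\xi')+\beta\,\mathbf EX(\xi')$.

Adding one constraint changes $X$ by at most one, and the total reference intensity is $O_*(N')$. Let $\mathbf E_0$ be expectation under the reference law, given the pool. The exponential martingale inequality for Poisson processes gives
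$$\ln\mathbf E_0e^{-2\beta X}\le-2\beta\operatorname{opt}(\Lambda_{n'})+O_*(\beta^2N').$$
By the variational formula for relative entropy,
$$\Psi_1'\ge-\tfrac12\mathbf E\ln\mathbf E_0e^{-2\beta X}\ge\beta\,\mathbf E\operatorname{opt}(\Lambda_{n'})-O_*(\beta^2N').$$
Conditioning on regularity changes $\mathbf E\operatorname{opt}(\Lambda_{n'})$ by $o(N')$. Comparing with (6.3) and dividing by $\beta$ proves Proposition 3.3. ∎
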